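# Which Beliefs Can a Misspecified Society Reach? Exact Tests for Smooth Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the beliefs to which misspecified social learning can converge, with finitely many states and actions and no order structure. We assume that choice probabilities are smooth and positive, that private signals satisfy a linear independence condition, and that the environment is generic. Society can become certain of a state, from a positive-measure set of priors, if and only if its misperception works against each of that state's *neighbors*. These are the states in the mixture of rival signal distributions that is closest to it in $\chi^2$-divergence. The test does not involve the true state. Indeed, histories that lead to certainty contain only a finite amount of information, so learning succeeds in at most one state, however small the misperception. We also give an exact test for convergence to a nondegenerate mixed belief in smooth finite environments, addressing a question left open by Frick, Iijima, and Ishii (2023).

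## 1 Introduction

### 1.1 Motivation and overview

People who learn from one another's choices need a model of how those choices are made, and the model is rarely exact. Frick, Iijima, and Ishii (2023, henceforth FII) show that even a tiny error can matter. As the public belief grows confident, actions reveal less and less, a property they call *slow learning*. In an application with two actions and ordered states, an arbitrarily small misperception of tastes can then drive beliefs to an extreme state, whatever the truth.

Which beliefs can such a society reach in general? Berk–Nash equilibrium does not say, because under slow learning every point mass is an equilibrium. FII's $q$-dominance order gives sufficient conditions for a point mass to be stable or unstable, but we will see robust examples in which neither applies. FII also leave open when beliefs converge to a mixed limit. This paper gives necessary and sufficient conditions for both kinds of limit, outside degenerate cases.

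Section 2 sets up the model. States and actions are finite, choice probabilities are positive and smooth in beliefs, and the private signal distributions are linearly independent. We call a belief *attainable* if it is the limit with positive probability from a positive-measure set of priors. We call it *stable* if beliefs that start near it are likely to stay near it and converge to it.

Section 3.1 studies certainty of a state $\omega$. The *bias* toward a rival state $j$ measures whether observed behavior would be explained better by agents who lean slightly toward $j$. The *neighbors* of $\omega$ are the rivals used by the mixture that best imitates $\omega$'s signal distribution. Theorem 1 shows that, when biases are nonzero and there are no ties, certainty of $\omega$ is attainable exactly when the bias toward every neighbor is negative. It is stable exactly when the bias toward every rival is negative. From almost every prior, any such convergence occurs at rate $1/t$, with explicit constants.

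Section 3.2 studies mixed beliefs in general smooth environments, including single-agent ones. Theorem 2 shows that, at a nondegenerate belief where updating stops, attainability and stability are both equivalent to a negative Lyapunov exponent. With two signals, this is a Berk–Nash comparison against "phantom" states given by the eigenvalues of one matrix. Theorem 3 shows that, under a richness condition on private signals, the two tests identify all attainable beliefs of a generic social learning environment.

Section 4 draws out the implications. When biases are nonzero, the true state has no effect on which point masses society can reach. Thus the failure of learning that FII exhibit occurs for almost every misperception of choice frequencies. Appendix B extends this conclusion to arbitrary state spaces, when likelihood ratios are bounded and choices depend on a posterior mean.

### 1.2 Related literature

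The framework and the idea of restoring martingale arguments locally come from FII. Their Proposition 4 treats two actions, monotone preferences, and signals with the monotone likelihood ratio property. Under our smoothness and independence assumptions, Theorem 1 needs none of this order structure. Without it, attainability and stability come apart.

Bohren (2016) and Bohren and Hauser (2021) characterize misspecified social learning with two states when learning is not slow. The latter allow heterogeneous models, which we do not. Building on Esponda and Pouzo (2016), Fudenberg, Lanzani, and Strack (2021) and Esponda, Pouzo, and Yamamoto (2021) analyze single-agent learning through Kullback–Leibler divergence, which ranks all states equally at our point masses. Dai, Chen, and Qian (2026) study beliefs that keep fluctuating under posterior sampling, whereas our mixed beliefs are limits. Frick, Iijima, and Ishii (2020) obtain failures of learning under small misperceptions in a different model, with private observations and a continuum of ordered states.

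Under correct specification, mixed limits appear in McLennan (1984) and Smith and Sørensen (2000), and Wang (2021) shows that public payoff shocks generically remove them. Chen (2026) gives an example in which cascade beliefs are reached from outside only for a null set of priors. Linearization gives sufficient conditions for stability in Smith and Sørensen (2000) and a one-dimensional test in Ellison and Fudenberg (1995); see also Benaïm and Strickler (2019). Our sufficiency argument for mixed beliefs follows these ideas. The additional content of Theorem 2 is the converse when some invariant directions contract and others expand.

Near a point mass, our dynamics resemble a Lotka–Volterra system (Hofbauer and Sigmund, 1998). When all biases are negative, they also resemble gradient descent on an exponential loss, whose direction solves a nearest-point problem (Soudry et al., 2018). Biases of both signs destroy the convexity behind that result. We use instead a monotone ratio, in the spirit of Kurdyka, Mostowski, and Parusiński (2000). Excluding saddles for almost every initial condition is a familiar strategy (e.g., Lee et al., 2016).

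## 2 Model

### 2.1 Setup

There are finite sets of states $\Omega$ and signals $Z$, each with at least two elements. The prior $\mu_0\in\Delta(\Omega)$ has full support. In period $t$, a signal $z_t$ is drawn from the true distribution $p_{\mu_t}$. It is interpreted using the perceived distributions $\hat p_{\mu_t}(\cdot|\omega)$, so $\mu_{t+1}=B_{z_t}(\mu_t)$, where
$$B_z(\mu)(\omega)=\frac{\mu(\omega)\hat p_\mu(z|\omega)}{\sum_{\omega'}\mu(\omega')\hat p_\mu(z|\omega')}.$$
"Almost every belief" refers to Lebesgue measure.

**Assumption 1.**

1. All true and perceived probabilities are positive. In $\mu$, $p$ is Lipschitz and $\hat p$ is $C^2$.
2. For each $z$, the derivative of $B_z$ is invertible at almost every belief.

Under *social learning*, $\mu_t$ is the public belief and $z_t$ is agent $t$'s action. Agents believe that private signals $s$ have density $\hat\phi_\omega$ in state $\omega$. Let $\mu^s$ be the resulting update of $\mu$. They also believe that an agent with posterior $\nu$ chooses $z$ with probability $\hat\rho(z|\nu,\mu)$. Thus
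$$\hat p_\mu(z|\omega)=\int\hat\rho(z|\mu^s,\mu)\,\hat\phi_\omega(s)\,ds. \tag{1}$$

**Assumption 2.** The perceived distributions take the form (1), with $\hat\rho$ positive and $C^2$. The densities $\hat\phi_\omega$ are positive and linearly independent, and each ratio $\hat\phi_j/\hat\phi_k$ has a finite second moment under every $\hat\phi_\omega$.

Actual behavior may follow a different rule $\rho$ and different densities $\phi_\omega$. In true state $\omega^*$, this gives $p_\mu(z)=\int\rho(z|\mu^s,\mu)\phi_{\omega^*}(s)\,ds$. At a point mass $\delta_\omega$, private signals do not move beliefs, so $p_{\delta_\omega}$ does not depend on $\omega^*$.

**Remark 1.** Logit or probit choice with Gaussian signals satisfies both assumptions. More generally, Assumption 1.2 follows from Assumption 2 whenever $\hat\rho$ is real analytic: then $\det DB_z$ is analytic on the interior of the simplex and tends to one at point masses. The direct dependence of $\hat\rho$ on $\mu$ allows prices or policies that respond smoothly to the public belief. ▲

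### 2.2 Attainability and stability

Let $\mathbb P_\mu$ be the true law of the signal sequence from prior $\mu$. A *rest belief* is one that every $B_z$ fixes. Each signal occurs infinitely often almost surely (a.s.), so any limit of $\mu_t$ is a.s. a rest belief.

**Definition 1.** A rest belief $\mu^*$ is:

1. *attainable* if $\mathbb P_\mu[\mu_t\to\mu^*]>0$ for a positive-measure set of priors $\mu$;
2. *stable* if, for every neighborhood $U$ of $\mu^*$ and every $\gamma<1$, all priors $\mu$ close enough to $\mu^*$ satisfy $\mathbb P_\mu[\mu_t\in U\ \forall t,\ \mu_t\to\mu^*]\ge\gamma$.

Stability combines FII's local and Lyapunov stability, and it implies attainability. We say that two laws are *equivalent on* an event if they have the same null subsets of that event.

## 3 Characterization of long-run beliefs

### 3.1 Point-mass beliefs

Consider social learning and fix a state $\omega$. Vectors and matrices in this subsection are indexed by the rivals $j\neq\omega$. Let
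$$\pi(z)=\hat\rho(z|\delta_\omega,\delta_\omega),\qquad v_j(z)=\frac{d}{d\eta}\hat\rho\big(z\,|\,(1-\eta)\delta_\omega+\eta\delta_j,\ \delta_\omega\big)\Big|_{\eta=0}.$$
So $\pi$ is the behavior expected of an agent who is sure of $\omega$, and $v_j$ is its response to a slight suspicion of $j$. The **bias** toward $j$ is
$$b_j=\sum_z p_{\delta_\omega}(z)\frac{v_j(z)}{\pi(z)}=\sum_z\big(p_{\delta_\omega}(z)-\pi(z)\big)\frac{v_j(z)}{\pi(z)}. \tag{2}$$
It is positive when attributing this suspicion to agents would raise the expected log-likelihood of their actual choices. Under correct specification it is zero.

Next, define
$$C_{ij}=\int\frac{(\hat\phi_i-\hat\phi_\omega)(\hat\phi_j-\hat\phi_\omega)}{\hat\phi_\omega}\,ds .$$
By linear independence, $C$ is positive definite. For a distribution $\alpha$ over rivals, $\alpha^\top C\alpha$ is the $\chi^2$-divergence of $\sum_j\alpha_j\hat\phi_j$ from $\hat\phi_\omega$. Let $\alpha^*$ be its unique minimizer and $\chi>0$ the minimum. The **neighbors** of $\omega$ are the states in $N(\omega)=\operatorname{supp}\alpha^*$.

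The first-order conditions are $(C\alpha^*)_j\ge\chi$, with equality for neighbors. There are *no ties* at $\omega$ if the inequality is strict for all other rivals. This holds for almost every matrix $C$.

**Theorem 1.** *Impose Assumptions 1–2 and suppose $b_j\ne0$ for all $j\neq\omega$. Let $E$ be the event $\{\mu_t\to\delta_\omega\}$.*

1. *From every prior, the true law is equivalent on $E$ to the law of independent draws from $p_{\delta_\omega}$.*
2. *From almost every prior, a.s. on $E$,*
$$t\,\mu_t(j)\to\frac{\alpha^*_j}{-b_j\,\chi}\quad\text{for all }j\neq\omega .$$
3. *Belief $\delta_\omega$ is attainable only if $b_j<0$ for every $j\in N(\omega)$. If there are no ties at $\omega$, this condition is also sufficient.*
4. *Belief $\delta_\omega$ is stable if and only if $b_j<0$ for every $j\ne\omega$.*

To see the idea, let $\ell_j=\mu(j)/\mu(\omega)$, and write $\circ$ for the coordinatewise product. Near $\delta_\omega$, the log odds have drift approximately $C(b\circ\ell)$. Hence $b\cdot\ell$ has drift approximately $(b\circ\ell)^\top C(b\circ\ell)$, which is positive and of order $|\ell|^2$ whatever the signs of the biases. The information in one action is at most of that order. A bounded submartingale has finite total drift, so convergent histories carry finite total information. This gives part 1.

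The main step is to show that, on such histories, $-t\,b\circ\ell_t$ converges to a solution of
$$Cy\ge\mathbf 1,\qquad y_j\big((Cy)_j-1\big)=0\quad\text{for all }j. \tag{3}$$
The only nonnegative solution is $\alpha^*/\chi$. Solutions with negative coordinates may exist, but they are saddles, and almost every prior avoids them. Intuitively, evidence that rules out the neighbors rules out the remaining rivals even faster, including any that the bias favors.

Attainability refers to some set of priors. In the following case it extends to all of them.

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose there are no ties at $\omega$, there are no mixed rest beliefs, and $0\notin\operatorname{conv}\{v_j:j\ne\omega\}$. If $b_j<0$ for all $j\in N(\omega)$, then $\mathbb P_\mu[\mu_t\to\delta_\omega]>0$ for every prior $\mu$.*

### 3.2 Mixed beliefs

We now drop Assumption 2. Fix a rest belief $\mu^*$ and let $J_z=DB_z(\mu^*)$, acting on the tangent space of the simplex. Draw signals independently from $p_{\mu^*}$ and set $\Phi_m=J_{z_{m-1}}\cdots J_{z_0}$. The *Lyapunov exponents* are the a.s. exponential growth rates of the singular values of $\Phi_m$. The largest is
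$$\lambda=\lim_m\tfrac1m\,\mathbb E\log\|\Phi_m\| .$$
Call $\mu^*$ *nondegenerate* if every $J_z$ is invertible and no exponent is zero.

**Theorem 2.** *Impose Assumption 1. For a nondegenerate rest belief $\mu^*$, the following are equivalent: (i) $\mu^*$ is attainable; (ii) $\mu^*$ is stable; (iii) $\lambda<0$.*

At a point mass, the exponents are differences of Kullback–Leibler divergences, and $\lambda<0$ is strict Berk–Nash equilibrium. Slow learning is the degenerate case $J_z=I$, which is why Theorem 1 needs a different argument.

With $Z=\{0,1\}$, the test has a closed form. Define
$$\bar p_\mu=\sum_\omega\mu(\omega)\hat p_\mu(1|\omega),\qquad V(\mu)(\omega)=\mu(\omega)\big(\hat p_\mu(1|\omega)-\bar p_\mu\big).$$
Let $\bar p=\bar p_{\mu^*}$ and $A=DV(\mu^*)$. Extend the expected log score to complex forecasts $x$ by
$$S(x)=p_{\mu^*}(1)\log|x|+p_{\mu^*}(0)\log|1-x| .$$

**Corollary 1.** *Impose Assumption 1, let $Z=\{0,1\}$, and let $\mu^*$ be a rest belief. Suppose $S(\bar p+a)$ is finite and differs from $S(\bar p)$ for each eigenvalue $a$ of $A$. Then $\mu^*$ is attainable, or equivalently stable, if and only if*
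$$S(\bar p)>S(\bar p+a)\quad\text{for every eigenvalue }a\text{ of }A. \tag{4}$$

Each state outside the support of $\mu^*$ contributes an eigenvalue for which $\bar p+a$ is that state's own forecast. These give the usual Berk–Nash comparisons. The other $|\operatorname{supp}\mu^*|-1$ eigenvalues act as *phantom states*. They belong to nobody's model, yet $\mu^*$ must also predict better than they do.

Rest beliefs can also form regions. In that case one linearizes a measure $f$ of distance from the region.

**Proposition 2.** *In place of Assumption 1, suppose $p$ and $\hat p$ are continuous and positive. Let $f:\Delta(\Omega)\to\mathbb R^d$ be continuous with $f(\mu^*)=0$. Suppose there are matrices $J_z$ such that, as $\mu\to\mu^*$,*
$$f(B_z(\mu))=J_zf(\mu)+o(\|f(\mu)\|),\qquad B_z(\mu)-\mu=O(\|f(\mu)\|).$$
*Define $\lambda$ from these matrices.*

1. *Suppose $\lambda<0$, and fix a neighborhood $U$ of $\mu^*$. Then, with probability tending to one as the prior tends to $\mu^*$, beliefs stay in $U$ and converge to a zero of $f$.*
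2. *Suppose $\lambda>0$, the $J_z$ are invertible, and they share no invariant subspace other than $\{0\}$ and $\mathbb R^d$. Then there is a neighborhood of $\mu^*$ that beliefs leave a.s. from every prior with $f\neq0$.*

**Example 1.** Take two states $H,L$ and two actions, and identify $\mu$ with $\mu(H)$. Suppose $D(\mu)=\hat p_\mu(1|H)-\hat p_\mu(1|L)$ vanishes on a cascade region $[0,\mu^*]$ and has right derivative $D'$ at $\mu^*$. Let $a=\mu^*(1-\mu^*)D'$ and suppose $\bar p+a\in(0,1)$. Proposition 2 applies with $f(\mu)=\max\{\mu-\mu^*,0\}$. The cascade attracts nearby beliefs if $S(\bar p)>S(\bar p+a)$ and repels them if $S(\bar p)<S(\bar p+a)$. ▲

### 3.3 Generic social learning

Call private signals *pairwise rich* if, for any $i\ne k$, the distributions of $\hat\phi_i(s)/\hat\phi_k(s)$ under the $|\Omega|$ densities $\hat\phi_\omega$ are linearly independent. Given Assumption 2, this holds whenever the ratios are one-to-one in $s$.

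To formalize genericity, list the monomials in $\nu$ as $f_0=1,f_1,f_2,\dots$. Replace $\hat\rho$ by $\hat\rho+\sum_k\theta_kf_k(\nu)$, and replace $p$ by $p+\beta$. The vectors $\theta_k$ and $\beta$ are independent and uniform on balls around zero in $\{\theta\in\mathbb R^Z:\sum_z\theta(z)=0\}$. The radii are any positive numbers small enough that the series converges in $C^2$ and all probabilities stay positive.

**Theorem 3.** *Impose Assumptions 1.1 and 2. Suppose signals are pairwise rich and there are no ties at any state. With probability one, the perturbed environment has the following properties.*

1. *A point mass $\delta_\omega$ is attainable if and only if $b_j<0$ for all $j\in N(\omega)$.*
2. *If $|Z|\geq3$, there are no mixed rest beliefs. If $|Z|=2$, there are at most countably many, and each is attainable if and only if it satisfies (4).*
3. *From almost every prior, beliefs a.s. either converge to one of these attainable beliefs or do not converge.*

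## 4 Applications

Throughout this section, Assumptions 1–2 hold in every true state, and the true distributions at point masses do not depend on the true state.

### 4.1 Certainty and the truth

**Corollary 2.** *Suppose all biases at all states are nonzero, and fix any prior. The laws of play in the different true states are equivalent on the event that beliefs converge to a point mass. Hence:*

1. *If $\delta_\omega$ is the limit with positive probability in one true state, then it is so in every true state.*
2. *If the truth is learned a.s. in one state, then it is learned with probability zero in every other state.*
3. *On this event, an observer who knows the true model and has a full-support prior a.s. ends with a full-support posterior.*

By part 3, society becomes certain only on histories whose evidence could not make a correctly specified observer certain. No price or policy that enters $\hat\rho$ smoothly changes this, unless it makes some bias exactly zero.

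### 4.2 Vanishingly small misspecification

Let $\beta_\omega=p_{\delta_\omega}-\hat\rho(\cdot|\delta_\omega,\delta_\omega)$ be the error in perceived choice frequencies at $\delta_\omega$. By (2), the tests in Theorem 1 depend on the direction of $\beta_\omega$ and not on its size. Call $\omega$ *surrounded* if $0\in\operatorname{conv}\{v_j:j\in N(\omega)\}$.

**Corollary 3.** *Fix a perceived model with no ties and with every $v_j\ne0$ at every state. All biases are nonzero provided each $\beta_\omega$ avoids finitely many hyperplanes. For such errors:*

1. *At most one of the errors $\beta_\omega$ and $-\beta_\omega$ makes $\delta_\omega$ attainable.*
2. *Certainty of a surrounded state is never attainable.*
3. *For any set $\Omega'$ of states that are not surrounded, there are arbitrarily small misspecifications under which the attainable point masses are exactly $\{\delta_\omega:\omega\in\Omega'\}$.*

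So, for each true state, at least half of all error directions make learning it a probability-zero event from almost every prior.

### 4.3 Local peaks

Suppose agents decide whether to adopt a product ($z=1$). The product's type $\omega$ determines a payoff $u_\omega$ and a private signal $s\sim\mathcal N(m_\omega,1)$. Payoffs are distinct, as are signal means, but payoffs need not be monotone in the means. Agents perceive signals correctly and believe the adoption probability is $G(\nu\cdot u)$, with $G$ logistic. Order the states by their signal means, and call a state a *local peak* if its payoff exceeds those of the adjacent states.

**Proposition 3.** *The neighbors of each state are its adjacent states, and there are no ties. Suppose agents underestimate adoption at every point mass.*

1. *The attainable point masses are those on local peaks. Only the one on the global peak is stable.*
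2. *If also $p_\mu(1)>\bar p_\mu$ for all $\mu$, then from almost every prior, beliefs converge a.s. to a point mass on a local peak.*

The condition in part 2 holds, for instance, if the true adoption rule is $G+\varepsilon$ and the total variation distances between signal distributions are below $\varepsilon$. A local peak that is not global is attainable without being stable, so it satisfies neither condition of FII's Theorem 1.

## 5 Concluding remarks

In the generic smooth environments studied here, the point masses that society can reach depend on the direction of its misperception and on which states its signals tend to confuse. Mixed limits obey a different test, based on the linearized updating rule.

Apart from Proposition 3, our results do not determine the probability of convergence, and they do not describe beliefs that fail to converge. Theorem 1 excludes zero biases and linearly dependent signals. It also uses the fact that agents share one model. With heterogeneous models, the drift need not factor through a single positive definite matrix.

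# Appendix

Below, $K$ and $c$ denote positive constants that may change between lines, $|\cdot|$ is the sup norm, and $\mathbb E_t$ conditions on the signals before period $t$.

## A Proofs for Section 3

### A.1 Preliminary results

The first lemma is a case of the criterion of Kabanov, Liptser, and Shiryaev (1977).

**Lemma 1.** *Suppose two laws on $Z^{\mathbb N}$ have conditional probabilities for $z_t$ that are bounded away from zero and differ by $O(d_t)$, where $d_t$ depends only on earlier signals. Then they are equivalent on $\{\sum_td_t^2<\infty\}$.*

*Proof.* The period-$t$ increment of their log-likelihood ratio is $O(d_t)$ and has conditional mean $O(d_t^2)$ under either law. A square-integrable martingale converges a.s. on the event that its conditional variances are summable. So, on the stated event, the likelihood ratio has a finite positive limit a.s. under both laws. The claim follows from the Lebesgue decomposition. ∎

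**Lemma 2.** *Let $\Lambda$ be self-adjoint and positive definite on a Euclidean space, with largest eigenvalue $\kappa>1$ and corresponding eigenvector $e$. There is $\eta>0$ with the following property. If $\zeta_0$ is a nonzero multiple of $e$, and $\zeta_{k+1}=(\Lambda+R_k)\zeta_k$ with $\|R_k\|\le\eta$, then $\|\zeta_k\|$ grows exponentially.*

*Proof.* Let $\kappa'$ be the maximum of $1$ and the eigenvalues below $\kappa$, and set $\eta=(\kappa-\kappa')/4$. Split $\zeta$ into its projection $\zeta^+$ on the top eigenspace and the remainder $\zeta^-$. If $\|\zeta_k^-\|\le\|\zeta_k^+\|$, then
$$\|\zeta_{k+1}^+\|\ge(\kappa-2\eta)\|\zeta_k^+\|=(\kappa'+2\eta)\|\zeta_k^+\|\ge\|\zeta_{k+1}^-\| .$$
Since $\kappa-2\eta>1$, the claim follows by induction. ∎

**Lemma 3.** *Let $C$ be positive definite and $w:[0,\infty)\to\mathbb R^n$ locally Lipschitz. Let $y_j=\sigma_je^{-w_j}$ for fixed signs $\sigma_j\in\{-1,1\}$. Suppose $y$ is bounded and*
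$$\dot w(\tau)=Cy(\tau)-\mathbf 1+O(e^{-c\tau}).$$
*Then $y(\tau)$ converges to a solution of (3).*

*Proof.* Use the inner product $\langle a,a'\rangle=a^\top C^{-1}a'$ and its norm. Let $r=\|w\|$ and $H(\tau)=\int_0^\tau\|\dot w\|^2$. Note that $\dot w$ is bounded and $w$ is bounded below. We have
$$\frac d{d\tau}\Big(-\sum_jy_j-\langle\mathbf 1,w\rangle\Big)=\langle Cy-\mathbf 1,\dot w\rangle=\|\dot w\|^2+O(e^{-c\tau}),$$
so $H=-\langle\mathbf 1,w\rangle+O(1)$. Each $w_jy_j$ is bounded, and therefore
$$r\dot r=\langle w,\dot w\rangle=w\cdot y-\langle\mathbf 1,w\rangle+O(1)=H+O(1). \tag{5}$$

*Case 1: $H$ is bounded.* Then $Cy-\mathbf 1$ is square integrable and Lipschitz in $\tau$, so it tends to zero. Thus $y\to C^{-1}\mathbf 1$, which solves (3).

*Case 2: $H\to\infty$.* By (5), $r\to\infty$. Choose $K$ so that $\tilde H=H-K\le r\dot r$. For large $\tau$, both $\tilde H$ and $\dot r$ are positive. Since $\dot H\ge\dot r^2$,
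$$\frac d{d\tau}\frac{\tilde H}{r}\ge\frac{\dot r\,(r\dot r-\tilde H)}{r^2}\ge0 .$$
Also $\tilde H/r\le\dot r$ is bounded, so it increases to some $\varrho\in(0,\infty)$. By (5), $\dot r\to\varrho$. Hence $r/\tau\to\varrho$ and $H/\tau\to\varrho^2$.

Let $d(\tau)=(w(\tau)-w(0))/\tau$. By Cauchy–Schwarz,
$$\sup_{\tau'\le\tau}\|w(\tau')-w(0)-\tau'd(\tau)\|\le\int_0^\tau\|\dot w-d(\tau)\|\le\tau\Big(\frac{H(\tau)}\tau-\|d(\tau)\|^2\Big)^{1/2}=o(\tau). \tag{6}$$
Suppose $d(\tau_k)\to d$ along some $\tau_k\to\infty$. Then $d\ge0$, and the average of $y$ over $[0,\tau_k]$ tends to $\bar y=C^{-1}(d+\mathbf 1)$. If $d_j>0$, then (6) shows that $y_j\to0$ uniformly on $[\varepsilon\tau_k,\tau_k]$ for each $\varepsilon>0$, so $\bar y_j=0$. Thus $\bar y$ solves (3).

A solution of (3) is determined by its set of binding inequalities, so there are finitely many. The limit set of the bounded continuous path $d(\tau)$ is connected, so $d(\tau)$ converges to a single $d$.

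Let $I=\{j:d_j=0\}$, which is nonempty because $\bar y\ne0$. For $j\notin I$, $y_j$ decays exponentially. Hence $(w_j)_{j\in I}$ satisfies the lemma's hypotheses with the submatrix $C_{II}$. It grows sublinearly, whereas Case 2 forces linear growth. It therefore falls under Case 1, and $y_I\to C_{II}^{-1}\mathbf 1=\bar y_I$. ∎

For the next lemma, fix $\omega$ and write $x=\log\ell$ and $\xi_j(z)=v_j(z)/\pi(z)$. Signal $z$ moves $x$ to $x+g_z$, where $(g_z)_i=\log[\hat p_\mu(z|i)/\hat p_\mu(z|\omega)]$.

**Lemma 4.** *Under Assumption 2, $\hat p$ is $C^2$, and as $\ell\to0$,*
$$g_z=C(\xi(z)\circ\ell)+O(|\ell|^2),\qquad D_xg_z=C\operatorname{diag}(\xi(z)\circ\ell)+O(|\ell|^2).$$

*Proof.* The first two derivatives of $\mu\mapsto\mu^s$ are bounded by $K\max_{j,k}(\hat\phi_j(s)/\hat\phi_k(s))^2$. So we may differentiate (1) twice under the integral.

The odds of $\mu^s$ are $\ell_j\hat\phi_j(s)/\hat\phi_\omega(s)$. At $\ell=0$, this gives
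$$\frac{\partial\hat p_\mu(z|i)}{\partial\ell_j}=v_j(z)\int\frac{\hat\phi_i\hat\phi_j}{\hat\phi_\omega}\,ds+h_j(z),$$
where $h_j(z)$ is the direct effect of the public belief and does not depend on $i$. The integral equals $1+C_{ij}$ for a rival $i$, and $1$ for $i=\omega$. As a function of $\ell$, $g_z$ is therefore $C^2$, vanishes at zero, and has derivative $C\operatorname{diag}\xi(z)$ there. Both expansions follow, the second because $D_xg_z=D_\ell g_z\operatorname{diag}\ell$. ∎

### A.2 Proof of Theorem 1

Let $\mathbb Q$ be the law of independent draws from $p_{\delta_\omega}$. Steps 1 and 2 apply under both $\mathbb P_\mu$ and $\mathbb Q$.

**Step 1: Finite information.** The conditional law of $z_t$ is $p_{\delta_\omega}+O(|\ell_t|)$. By Lemma 4, there is $\delta>0$ such that, whenever $|\ell_t|\le\delta$,
$$\mathbb E_t[b\cdot\ell_{t+1}]-b\cdot\ell_t=(b\circ\ell_t)^\top C(b\circ\ell_t)+O(|\ell_t|^3)\ge c|\ell_t|^2 . \tag{7}$$
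The inequality uses positive definiteness and $b_j\neq0$.

Start at any date when $|\ell_t|\le\delta$, and stop when $|\ell_t|$ first exceeds $\delta$. The stopped process $b\cdot\ell_t$ is bounded, so the sum of $|\ell_t|^2$ before stopping has finite expectation. Hence $\sum_t|\ell_t|^2<\infty$ a.s. on the event that $|\ell_t|\le\delta$ eventually, and in particular on $E$. Lemma 1 gives part 1.

**Step 2: A.s. on $E$, $-t\,b\circ\ell_t$ converges to a solution of (3).** Write
$$x_{t+1}-x_t=C(b\circ\ell_t)+n_t+O(|\ell_t|^2),$$
where $n_t=O(|\ell_t|)$ is a martingale difference. By Step 1, the series
$$e_t=\sum_{k\ge t}\big[x_{k+1}-x_k-C(b\circ\ell_k)\big]$$
converges a.s. on $E$, and $e_t\to0$. The corrected path $\tilde x_t=x_t+e_t$ satisfies $\tilde x_{t+1}-\tilde x_t=C(b\circ\ell_t)$.

Let $W_t=-b\cdot e^{\tilde x_t}$. Then $W_t\to0$, and for large $t$,
$$W_t-W_{t+1}=(b\circ\ell_t)^\top C(b\circ\ell_t)+o(|\ell_t|^2)\ge c|\ell_t|^2 .$$
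Since $|\ell_{k+1}-\ell_k|\le K|\ell_k|^2$ and $\ell_k\to0$, summing gives $W_t\ge c|\ell_t|$. Also $W_t\le K|\ell_t|$, so $0<W_{t+1}\le W_t-cW_t^2$. It follows that $1/W_{t+1}\ge1/W_t+c$, and hence $|\ell_t|=O(1/t)$.

Consequently $\sum_tt^{1/3}n_t$ has summable conditional variances and converges a.s. on $E$. Summation by parts then gives $e_t=O(t^{-1/3})$.

Interpolate $\tilde x$ linearly in $t$. Set $\tau=\log t$, $y=-t\,b\circ e^{\tilde x}$, and $w_j=-\log|y_j|$. Then $y$ is bounded and $\dot w=Cy-\mathbf 1+O(e^{-\tau/3})$. Lemma 3 proves the claim.

**Step 3: Negative coordinates do not occur.** Fix a solution $\bar y$ of (3) with some $\bar y_k<0$, and let $\bar\ell_j=-\bar y_j/b_j$. We show that $\{t\ell_t\to\bar\ell\}$ has probability zero from almost every prior.

Let $M(z)=C\operatorname{diag}(\xi(z)\circ\bar\ell)$. Its mean under $p_{\delta_\omega}$ is $\bar M=-C\operatorname{diag}\bar y$. This matrix is self-adjoint for the inner product of Lemma 3, and its quadratic form at the $k$th unit vector is $-\bar y_k>0$. Thus Lemma 2 applies to $\Lambda=\exp(\bar M\log2)$ and supplies $e$ and $\eta$.

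For $\mathbb Q$-almost every signal sequence, $\sum_{t\ge1}(M(z_t)-\bar M)/t$ converges. Fix such a sequence. The time-ordered product of the matrices $I+M(z_t)/t$ over $m\le t<2m$ tends to $\Lambda$ as $m\to\infty$. Indeed, its partial products are bounded and have increments $O(1/t)$. By summation by parts and Gronwall's inequality, replacing each $M(z_t)$ by $\bar M$ changes the product by at most
$$K\max_{m\le m'<2m}\Big\|\sum_{t=m}^{m'}\frac{M(z_t)-\bar M}{t}\Big\|\to0 .$$

Let $X_T$ be the closed set of positions $x_T$ whose subsequent paths, along this signal sequence, satisfy $|t\ell_t-\bar\ell|\le\varepsilon$ for all $t\ge T$. Let $\Delta_t$ be the difference in $x$ between two such paths. The segment between them satisfies the same bound, so Lemma 4 gives
$$\Delta_{t+1}=\Big(I+\frac{M(z_t)}t+O\Big(\frac\varepsilon t+\frac1{t^2}\Big)\Big)\Delta_t .$$
Fix $\varepsilon$ small. For all large $T$, the product of these matrices over each block $[2^nT,2^{n+1}T)$ is within $\eta$ of $\Lambda$.

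If $\Delta_T$ were a nonzero multiple of $e$, Lemma 2 would make $\Delta_{2^nT}$ grow exponentially in $n$. But both paths have increments $O(1/t)$, so it grows at most linearly. Every line parallel to $e$ therefore meets $X_T$ at most once, and $X_T$ is null.

By Assumption 1.2, preimages of null sets under each $B_z$ are null. Taking a union over large $T$, the priors for which $t\ell_t\to\bar\ell$ along our sequence form a null set. By Fubini's theorem, the event is $\mathbb Q$-null for almost every prior. By part 1, it is then $\mathbb P_\mu$-null.

Together with $y\ge0$, (3) gives the first-order conditions for minimizing the strictly convex function $\frac12y^\top Cy-\mathbf 1\cdot y$ over $y\ge0$. So $y^*=\alpha^*/\chi$ is the only nonnegative solution. There are finitely many other solutions, so part 2 follows. Because $t\mu_t(j)\ge0$, so does necessity in part 3.

**Step 4: Sufficiency in part 3.** Suppose there are no ties and $b_j<0$ on $N=N(\omega)$. Let $\bar a_j=-y_j^*/b_j$ for $j\in N$, and $\bar a_j=0$ otherwise. On bounded sets, $a_t=t\ell_t$ has increments $O(1/t)$ and satisfies
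$$\mathbb E_t[a_{t+1}]-a_t=\frac{F(a_t)}t+O(t^{-2}),\qquad F(a)=a\circ\big(\mathbf 1+C(b\circ a)\big).$$

We have $F(\bar a)=0$. For $j\notin N$, row $j$ of $DF(\bar a)$ has the single nonzero entry $1-(Cy^*)_j<0$, on the diagonal. The $N\times N$ block has the same eigenvalues as $-C_{NN}\operatorname{diag}y_N^*$, and these are negative.

By Lyapunov's theorem, there is a positive definite quadratic form $Y$ in $a-\bar a$ with $\nabla Y\cdot F\le-cY$ on some set $\{Y\le\delta'\}$. On this set,
$$\mathbb E_t[Y(a_{t+1})]\le(1-c/t)\,Y(a_t)+K/t^2 .$$
So $Y(a_t)+K/(t-1)$ is a nonnegative supermartingale until exit. If $T$ is large and $Y(a_T)<\delta'/4$, the maximal inequality bounds the exit probability by $1/2$. Absent exit, $Y(a_t)$ converges and $\sum_tY(a_t)/t<\infty$, so $a_t\to\bar a$ and $\ell_t\to0$.

The belief process is time homogeneous. Hence convergence has positive probability from every prior in the nonempty open set $\{Y(T\ell)<\delta'/4\}$.

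**Step 5: Part 4.** Suppose all $b_j<0$. By (7), $-b\cdot\ell_t$ is a nonnegative supermartingale near $\delta_\omega$, and it is comparable to $|\ell_t|$. By the maximal inequality, beliefs that start close enough stay in any given small neighborhood with high probability. By Step 1, they then converge to $\delta_\omega$.

Suppose instead that $b_k>0$, and consider beliefs supported on $\{\omega,k\}$. By Lemma 4, the drift of $1/\ell_k$ is $-C_{kk}b_k+O(\ell_k)$. This is below $-c$ on some interval $0<\ell_k\le\delta''$. Since $1/\ell_k\geq0$, the process leaves this interval a.s., and so leaves within a fixed horizon with probability above $1/2$. By continuity, the same holds from nearby full-support priors. Such priors exist arbitrarily close to $\delta_\omega$, so it is not stable. ∎

### A.3 Proof of Proposition 1

If signals are drawn from $\hat p_\mu(\cdot|\omega)$, the odds $\ell_j$ are nonnegative martingales. Beliefs then converge to a rest belief that gives $\omega$ positive weight, which must be $\delta_\omega$. So some finite history takes the prior as close to $\delta_\omega$ as we like.

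By separation, there is $h\in\mathbb R^Z$ with $h\cdot v_j<0$ for all $j$. For small $\epsilon>0$, the distribution $p^0(z)=\pi(z)[1+\epsilon(h(z)-\pi\cdot h)]$ has biases $\epsilon\,h\cdot v_j<0$. For $\theta\in[0,1]$, let $p^\theta=(1-\theta)p^0+\theta p_{\delta_\omega}$. Its biases are negative on $N(\omega)$, so Step 4 defines a point $\bar a^\theta$ that is continuous in $\theta$.

Step 4 does not restrict the other biases, and its constants can be chosen uniformly in $\theta$ by compactness. So there are $\varepsilon>0$ and $T_0$ with the following property. If $T\ge T_0$ and $|T\ell_T-\bar a^\theta|<\varepsilon$, then $t\ell_t\to\bar a^\theta$ with positive probability under independent draws from $p^\theta$.

Under $p^0$, all biases are negative, so any limit in Step 2 is nonnegative and equals $y^*$. By Step 5, our finite history therefore has a continuation along which $t\ell_t\to\bar a^0$. Move along a fine finite grid of values of $\theta$, each time truncating the current continuation at a late date. This yields a finite history that ends at some $T\ge T_0$ with $|T\ell_T-\bar a^1|<\varepsilon$. Hence $\mathbb Q[E]>0$, and Theorem 1.1 gives $\mathbb P_\mu[E]>0$. ∎

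### A.4 Proof of Proposition 2

Here and in A.5, $\|\cdot\|$ is the Euclidean norm, and "invariant" means invariant under every $J_z$. We use three published facts about i.i.d. products $\Phi_m$ of finitely many invertible matrices.

- **(F1)** The Lyapunov exponents of a block triangular product are those of its diagonal blocks. This is a standard consequence of the multiplicative ergodic theorem.
- **(F2)** For each fixed $v\ne0$, $\frac1m\log\|\Phi_mv\|$ converges a.s. to the largest exponent on some nonrandom invariant subspace containing $v$ (Furstenberg and Kifer, 1983).
- **(F3)** A.s., there is a symmetric positive definite $\Lambda$ with largest eigenvalue $e^\lambda$ such that $\Psi_t=\Lambda^t\Phi_t^{-1}$ satisfies $\|\Psi_t^{\pm1}\|=e^{o(t)}$. This is the multiplicative ergodic theorem in the form of Kaimanovich (1989).

**Lemma 5.** *Let the $J_z$ be invertible and $L$ a proper invariant subspace. Suppose every nonzero invariant subspace of the quotient by $L$ has a positive largest exponent. Then, for all large $m$,*
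$$\mathbb E\log\frac{\operatorname{dist}(\Phi_mv,L)}{\operatorname{dist}(v,L)}\ge1\quad\text{for all }v\notin L .$$

*Proof.* Work in the quotient. By (F2) and bounded convergence, each unit vector has a horizon over which its expected log growth exceeds $1$. By continuity and compactness, these horizons can be bounded by some $\bar m$.

Concatenate such blocks, choosing each length from the current direction, until time $m$ is reached. At least $m/\bar m$ blocks are used, and the overshoot is at most $\bar m$. By optional stopping, expected log growth over $m$ periods is at least $m/\bar m-K$. ∎

We now prove the proposition. Fix $m$. From $\mu_0$ near $\mu^*$, we have $f(\mu_m)=\Phi_mf(\mu_0)+o(\|f(\mu_0)\|)$. Beliefs move by $O(\|f(\mu_0)\|)$ in total during these $m$ periods. The law of the $m$ signals tends to the i.i.d. law as $\mu_0\to\mu^*$.

**Part 1.** Choose $m$ and $\varepsilon>0$ with $\mathbb E\log(\|\Phi_m\|+\varepsilon)<0$. Then choose $q\in(0,1]$ with $\mathbb E(\|\Phi_m\|+\varepsilon)^q<1$. On a small ball $U'\subset U$ around $\mu^*$,
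$$\mathbb E\|f(\mu_m)\|^q\le\kappa\|f(\mu_0)\|^q\quad\text{for some }\kappa<1 .$$
Let $\Sigma$ be the sum of $\|f(\mu_{km})\|$ over the blocks before the first that starts outside $U'$. Since $q\le1$, we get $\mathbb E\Sigma^q\le\|f(\mu_0)\|^q/(1-\kappa)$.

With probability tending to one as $\mu_0\to\mu^*$, the total movement, which is at most $K\Sigma$, is therefore less than half the radius of $U'$. On this event beliefs never leave $U'$, they converge, and $f$ vanishes at the limit.

**Part 2.** Apply Lemma 5 with $L=\{0\}$. For small $q>0$, $\mathbb E\|\Phi_mv\|^{-q}$ is uniformly below one over unit vectors $v$. So on a small ball, $\mathbb E\|f(\mu_m)\|^{-q}\le\kappa\|f(\mu_0)\|^{-q}$ with $\kappa<1$. Since $\|f\|^{-q}$ is bounded away from zero there, the probability that the first $k$ blocks all start in the ball is $O(\kappa^k)$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

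Proposition 2.1 with $f(\mu)=\mu-\mu^*$ shows that (iii) implies (ii), and clearly (ii) implies (i). It remains to show that $\mu^*$ is not attainable when $\lambda>0$.

**Step 1: Any convergence is a.s. exponentially fast.** Let $L$ be a maximal invariant subspace on which all exponents are negative, possibly $L=\{0\}$. By (F1), nondegeneracy, and maximality, Lemma 5 applies.

For $d=\mu-\mu^*$, let $u=\operatorname{dist}(d,L)$, and let $s$ be the norm of the projection of $d$ on $L$. For $u>0$, let $X=\operatorname{dist}(\Phi_md,L)/u$. Let $Y=\|\Phi_m|_L\|$, with $Y=1/2$ if $L=\{0\}$. Fix $m$ so that $\mathbb E\log X\ge1$ for all such $d$ and $\mathbb E\log Y<0$.

Both logarithms are bounded. So, for a small $q\in(0,2/3)$, the expectations of $X^{-q}$, $Y^q$, and $(Y^{3/2}/X)^q$ are uniformly below one. By Jensen's inequality, that of $X^{q/2}$ is uniformly above one.

Use primes for values $m$ periods later. Then
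$$u'=Xu+O(\|d\|^2),\qquad s'\le Ys+Ku+O(\|d\|^2),$$
and the law of the $m$ signals is within $O(\|d\|)$ of the i.i.d. law.

Let $r=s^{3/2}/u$ and $\mathcal R=\{\|d\|\le\delta,\ u>0,\ r\le1\}$. In $\mathcal R$, we have $\|d\|^2=O(\delta^{1/2}u)$. Thus $u'=Xu(1+O(\delta^{1/2}))$ and $s'\le Ys+Ku$. Since $3q/2<1$, for small $\delta$ we obtain
$$\mathbb E[r'^{\,q}]\le r^q+Ku^{q/2},\qquad\mathbb E[u'^{\,q/2}]\ge(1+c)u^{q/2},\qquad\mathbb E[u'^{\,-q}]\le u^{-q},$$
where $K$ and $c$ do not depend on $\delta$.

By the first two inequalities, $r^q+\frac14-(K/c)u^{q/2}$ is a supermartingale at block dates until exit from $\mathcal R$. For small $\delta$, it is at least $r^q$ up to and including exit. Starting in $\mathcal R$ with $r^q\le1/4$, the probability of exiting with $r>1$ is therefore at most $1/2$.

On any other exit, $\|d\|>\delta$. If there is no exit, the supermartingale $u^{-q}$ has a finite limit, so $d\not\to0$. Hence, from such a starting point, the probability of keeping $\|d\|\le\delta$ and converging to $\mu^*$ is at most $1/2$.

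Apply Lévy's zero-one law to the event that beliefs converge to $\mu^*$ and stay within $\delta$ of it after a given date. It follows that, a.s. on convergence, $u\le4^{1/q}s^{3/2}$ at all late block dates. Where this holds and $d$ is small, $s'\le(Y+O(s^{1/2}))s$, so $\mathbb E[s'^{\,q}]\le\kappa s^q$ with $\kappa<1$. Markov's inequality and the Borel–Cantelli lemma give exponential decay of $s$, and hence of $d$.

**Step 2: Exponential convergence has probability zero.** Let $\mathbb Q$ be the i.i.d. law with marginal $p_{\mu^*}$, and fix a signal sequence satisfying (F3). Let $e$ and $\eta$ be given by Lemma 2 for $\Lambda$.

Let $X_{k,T}$ be the closed set of date-$T$ beliefs whose paths satisfy $\|\mu_t-\mu^*\|\le\exp(-t/k)$ for all $t\ge T$. The difference between two such paths obeys $\Delta_{t+1}=(J_{z_t}+R_t)\Delta_t$ with $\|R_t\|\le K\exp(-t/k)$. Hence $\zeta_t=\Psi_t\Delta_t$ tends to zero and satisfies
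$$\zeta_{t+1}=(\Lambda+\Psi_{t+1}R_t\Psi_t^{-1})\zeta_t .$$
For large $T$, these perturbations have norm below $\eta$. By Lemma 2, $\Delta_T$ is not a nonzero multiple of $\Psi_T^{-1}e$. So each line in that direction meets $X_{k,T}$ at most once, and $X_{k,T}$ is null.

Take a union over $k\in\mathbb N$ and large $T$. Assumption 1.2 and Fubini's theorem show that exponential convergence is $\mathbb Q$-null from almost every prior. By Lemma 1 it is then $\mathbb P_\mu$-null. With Step 1, this proves Theorem 2. ∎

For Corollary 1, note that $B_1(\mu)=\mu+V(\mu)/\bar p_\mu$ and $B_0(\mu)=\mu-V(\mu)/(1-\bar p_\mu)$, with $V(\mu^*)=0$. Hence
$$J_1=I+A/\bar p,\qquad J_0=I-A/(1-\bar p).$$
Triangularize $A$ over $\mathbb C$. By (F1), the exponents are the numbers $S(\bar p+a)-S(\bar p)$. The hypothesis makes $\mu^*$ nondegenerate, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 3

*Assumption 1.2.* Fix $\mu$, $z$, and all coefficients except $\theta_0$. Then $\det DB_z(\mu)$ is a rational function of $\theta_0(z)$ that tends to one at infinity, so it is a.s. nonzero. Fubini's theorem gives Assumption 1.2.

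*Point masses.* The coefficient on the monomial $\nu(j)$ shifts $v_j$ one for one, so a.s. $v_j\ne0$. Since $\sum_zv_j(z)=0$, the ratio $v_j(z)/\pi(z)$ is then nonconstant in $z$. So $b_j$ is a nonconstant affine function of $\beta$ and is a.s. nonzero. Theorem 1 gives part 1.

*Mixed beliefs.* At a mixed $\mu$, pairwise richness makes the laws of $\mu^s$ in the different states linearly independent. Polynomials are dense in the continuous functions on $\Delta(\Omega)$. Hence finitely many of the vectors $\big(\int f_k(\mu^s)\hat\phi_\omega\,ds\big)_\omega$ span $\mathbb R^\Omega$, and they continue to do so near $\mu$.

Cover the mixed beliefs by countably many such neighborhoods. On each, condition on the remaining coefficients. The selected coefficients can move $(\hat p_\mu(\cdot|\omega))_\omega$ in every feasible direction, so the parametric transversality theorem applies.

A rest belief with a given support of size $n\ge2$ solves $(n-1)(|Z|-1)$ equations in $n-1$ unknowns. If $|Z|\ge3$, there is a.s. no solution. If $|Z|=2$, all solutions are a.s. regular, and hence there are countably many. Adding one equation shows that, a.s., no state outside the support has forecast $\bar p$ at a solution.

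Let $|Z|=2$. The matrix $A$ is block triangular. Its block along the face is invertible by regularity, and its other eigenvalues are $\hat p_{\mu^*}(1|j)-\bar p\ne0$. So all its eigenvalues $a$ are nonzero.

Changing $\theta_0$ shifts $\bar p$ without changing the rest beliefs or $A$. So a.s. $\bar p+a\notin\{0,1\}$ for all of them. Finally, $S(\bar p+a)-S(\bar p)$ is affine in $\beta$. It vanishes identically only if $|\bar p+a|=\bar p$ and $|1-\bar p-a|=1-\bar p$, which forces $a=0$. It is therefore a.s. nonzero, and Corollary 1 gives part 2.

Part 3 follows because limits are a.s. rest beliefs and there are countably many of these. ∎

## B General states

Let $\Omega$ be any measurable space and $u:\Omega\to[0,1]$ a measurable payoff index. Actions remain finite. Suppose the true and perceived choice rules, $\rho(z|m)$ and $\hat\rho(z|m)$, depend only on the posterior mean $m$ of $u$ and are positive and $C^2$. Suppose also that signal densities are jointly measurable and that all ratios among true and perceived densities are uniformly bounded. Assumptions 1–2 are not imposed.

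Define
$$b(m)=\sum_z\rho(z|m)\frac{\hat\rho'(z|m)}{\hat\rho(z|m)} .$$
With two actions and $\hat\rho'\ne0$, we have $b(m)\neq0$ exactly when $\rho(\cdot|m)\neq\hat\rho(\cdot|m)$. Say that beliefs *concentrate at* $m$ if $\int|u-m|\,d\mu_t\to0$.

**Theorem 4.** *In this setting, fix any prior. The laws of play in all true states are equivalent on the event that beliefs concentrate at some $m$ with $b(m)\neq0$. Consequently, there is a countable set $\mathcal M\subset[0,1]$ with the following property. In every true state $\omega^*$ with $u(\omega^*)\notin\mathcal M$ and $b(u(\omega^*))\ne0$, beliefs concentrate at $u(\omega^*)$ with probability zero.*

*Proof.* Let $m_t=\int u\,d\mu_t$, $\eta_t=\int|u-m_t|\,d\mu_t$, and $M_t(s)=\int u\,d\mu_t^s$. Under the perceived predictive law of $s$, $M_t$ has mean $m_t$. Let $\sigma_t^2$ be its variance. Bounded density ratios give $|M_t-m_t|\le K\eta_t$. By Bayes' rule and a Taylor expansion, after action $z$,
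$$m_{t+1}-m_t=\frac{\operatorname{Cov}\big(M_t,\hat\rho(z|M_t)\big)}{\mathbb E\,\hat\rho(z|M_t)}=\sigma_t^2\Big(\frac{\hat\rho'(z|m_t)}{\hat\rho(z|m_t)}+O(\eta_t)\Big).$$

In every true state, $z$ has conditional probability $\rho(z|m_t)+O(\sigma_t)$. So the true drift of $m_t$ is $\sigma_t^2(b(m_t)+O(\eta_t))$.

Take a closed interval with rational endpoints on which $b\ne0$. While $m_t$ stays in it and $\eta_t$ is small, one of $\pm m_t$ is a bounded submartingale with drift at least $c\sigma_t^2$. A countable union over intervals and starting dates shows that, in every true state, $\sum_t\sigma_t^2<\infty$ a.s. on the stated event. Lemma 1 with $d_t=\sigma_t$ gives equivalence.

Finally, let $\mathcal M$ be the set of values at which beliefs concentrate with positive probability in one fixed true state. It is countable, and equivalence gives the last claim. ∎

## C Proofs for Section 4

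**Corollary 2.** By Theorem 1.1, the law in each true state is equivalent on $\{\mu_t\to\delta_\omega\}$ to the same i.i.d. law. A union over $\omega$ gives equivalence and part 1.

If $\omega$ is learned a.s. in state $\omega$, every other point mass has probability zero in that state, and hence in all states. This is part 2.

The observer's limit posterior is proportional to her prior times the densities of these laws with respect to their average. By equivalence, all these densities are a.s. positive on the event, which gives part 3. ∎

**Corollary 3.** By (2), each $b_j$ is a nonzero linear function of $\beta_\omega$. This gives the first claim and part 1. If a convex combination of the neighbors' $v_j$ is zero, so is the same combination of their $b_j$. This gives part 2.

For $\omega\in\Omega'$, separation yields $h$ with $h\cdot v_j<0$ on $N(\omega)$. The error $\beta_\omega(z)=\varepsilon\pi(z)(h(z)-\pi\cdot h)$ gives $b_j=\varepsilon h\cdot v_j$, and a slight change in $h$ makes all biases nonzero. For $\omega\notin\Omega'$, choose a small error that makes $\delta_\omega$ unattainable, using part 1. These errors are realized by correctly perceived signals and the true rule $\rho=\hat\rho+\sum_\omega\nu(\omega)\beta_\omega$. ∎

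**Proposition 3.** For Gaussian signals, $(C\alpha^*)_i=\psi(m_i)$, where
$$\psi(m)=\sum_j\alpha_j^*\big(e^{(m-m_\omega)(m_j-m_\omega)}-1\big).$$
The function $\psi$ is convex, vanishes at $m_\omega$, and is at least $\chi$ at the adjacent states. It therefore exceeds $\chi$ at all more distant states, which are thus neither neighbors nor ties. If $\omega$ has two adjacent states and $\alpha^*$ used only one, $\psi$ would be negative at the other. So the neighbors are exactly the adjacent states.

When adoption is underestimated, (2) shows that $b_j$ has the sign of $u_j-u_\omega$. Theorem 1 gives part 1.

For part 2, the true drift of $\mu_t\cdot u$ at belief $\mu$ is
$$\frac{p_\mu(1)-\bar p_\mu}{\bar p_\mu(1-\bar p_\mu)}\operatorname{Cov}\big(\mu^s\cdot u,\ G(\mu^s\cdot u)\big),$$
where the covariance is under the perceived predictive law of $s$. This drift is continuous and nonnegative. It vanishes only if $\mu^s\cdot u$ is constant in $s$, that is, if $\sum_\omega\mu(\omega)(u_\omega-\mu\cdot u)\hat\phi_\omega=0$. By linear independence and distinct payoffs, $\mu$ is then a point mass.

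So $\mu_t\cdot u$ is a bounded submartingale. It converges, and its drift tends to zero. Beliefs therefore approach the set of point masses and, since payoffs are distinct, converge to one of them. By part 1, from almost every prior the limit is a.s. on a local peak. ∎
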